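\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true]{hyperref}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter
\title{Tight Bounds for Max-Sum Diversification over Matroids in Semi-metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Max-Sum Diversification}
\institute{}
\maketitle

\begin{abstract}
Search engines and summarizers must choose a few items that are relevant and also unlike one another. Max-sum diversification models this task as maximizing a monotone submodular function plus a sum of pairwise distances over a matroid. When the triangle inequality is relaxed by a factor $\alpha$, Abbasi Zadeh and Ghadiri proved an approximation ratio of $2\alpha^2$. A ratio of $O(\alpha^{3/2})$ was later obtained for the distance term and was suspected to be tight. We give a deterministic polynomial-time $2\alpha$-approximation, which matches the known hardness. We then remove $\alpha$ from the ratio: in time $n^{O(\alpha\varepsilon^{-2}\log n)}$ we obtain a fraction $1-1/e-\varepsilon$ of the submodular term plus a fraction $1-\varepsilon$ of the distance term, for every matroid. Such a result was known for metrics under a cardinality constraint, in time $n^{O(\varepsilon^{-4}\log n)}$. Finally, none of the three powers in our exponent can be lowered unless 3SAT has randomized $2^{N^{1-\Omega(1)}}$-time algorithms.
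\end{abstract}

\section*{Introduction}
A page of search results is of little use if all of its entries say the same thing, however relevant each one is. The page may also have to respect quotas, such as a limit on the entries from one site. Borodin, Lee and Ye~\cite{borodin} measure relevance by a monotone submodular function $f$, measure diversity by the sum $d(S)$ of the distances inside the chosen set $S$, and express the quotas by a matroid. For metric distances they give a $2$-approximation for maximizing $\phi(S)=f(S)+\lambda d(S)$.

Many dissimilarities, squared Euclidean distance among them, are only \emph{$\alpha$-semi-metrics}: they satisfy $d(u,v)\le\alpha(d(u,w)+d(w,v))$ for some $\alpha\ge1$. For these, Abbasi Zadeh and Ghadiri~\cite{source} prove a ratio of $2\alpha$ under a cardinality constraint and $2\alpha^2$ under a matroid constraint. Ghadiri, Santiago and Shepherd~\cite{oss} show that, under the planted clique conjecture, no constant below $2\alpha$ is achievable in polynomial time. For matroids and $f=0$ they improve the ratio to $O(\alpha^{3/2})$; see also~\cite{meta}. Writing $\sigma$ for $\alpha$, they add:
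\begin{quote}
This leads us to speculate that the $\Omega(1/\sigma^{3/2})$-approximation (Theorem~4) is asymptotically tight.
\end{quote}
In another direction, Abboud, Cohen-Addad, Lee and Manurangsi~\cite{abboud} get past the factor $2$ by spending time $n^{O(\varepsilon^{-4}\log n)}$ on $n$ items. They treat metrics under a cardinality constraint. Their proof uses the exact triangle inequality, and the freedom to exchange any chosen item for any other item. For distances of negative type, Cevallos, Eisenbrand and Zenklusen~\cite{cez} obtain nearly optimal ratios over matroids in polynomial time, but this class does not contain all metrics.

We show that the quoted speculation is false, and we determine the ratio in both time regimes. The following hold for every matroid, every $\alpha\ge1$ and every independent set $O$.
\begin{enumerate}
\item A deterministic algorithm, polynomial for fixed $\varepsilon$, finds $S$ with
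\[\phi(S)\ge(1-1/e-\varepsilon)f(O)+\tfrac{1}{2\alpha}\lambda d(O).\]
In particular it is a $2\alpha$-approximation (Theorem~\ref{thm:poly}).
\item A randomized algorithm with running time $n^{O(\alpha\varepsilon^{-2}\log n)}$ finds $S$ with
\[\E\,\phi(S)\ge(1-1/e-\varepsilon)f(O)+(1-\varepsilon)\lambda d(O).\]
This extends~\cite{abboud} to all matroids and all semi-metrics, and it is faster in their setting too (Theorem~\ref{thm:quasi}).
\end{enumerate}
Improving the constant $1-1/e$ is NP-hard already for $\lambda=0$~\cite{feige}. Theorem~\ref{thm:lower} shows that the powers of $\alpha$, $1/\varepsilon$ and $\log n$ in the second running time are also best possible, assuming that 3SAT needs time $2^{N^{1-o(1)}}$.

Several of our tools are borrowed. The first algorithm uses the potential of Buchbinder and Feldman~\cite{bf}, which descends from that of Filmus and Ward~\cite{fw}. The idea of adding a distance term to such a potential is from~\cite{cez}. Our addition is the exchange inequality of Lemma~\ref{lem:dist}. The second algorithm guesses a sample of the optimum in order to linearize a quadratic objective, as in~\cite{akk,barman}; see~\cite{bccf} for a recent general framework. Sampling points according to their total distance is also a known device~\cite{vkkv,ls}. What we supply is a sampling bound and a rounding bound whose errors are \emph{relative} and linear in $\alpha$ (Lemmas~\ref{lem:sample} and~\ref{lem:round}). The lower bound groups variables into blocks, in the spirit of Aaronson, Impagliazzo and Moshkovitz~\cite{aim}. Lower bounds for free games, for which see~\cite{aim} and the recent work of Golowich~\cite{golowich}, bear directly on the case $\alpha=1$, and we claim no priority for that case. The point of Theorem~\ref{thm:lower} is the joint dependence on $\alpha$ and the other two parameters.

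\section*{Problem 1. Diversification for Matroids in Polynomial Time}
We are given a matroid $\mathcal M=(U,\mathcal F)$ of rank $r$ on $n$ elements, a non-negative monotone submodular function $f$, a number $\lambda\ge0$, and an $\alpha$-semi-metric $d$. The distance is symmetric, non-negative and rational, with $d(u,u)=0$. Both $\mathcal M$ and $f$ are given by oracles. The task is to
\[
\text{maximize}\quad \phi(S)=f(S)+\lambda d(S)\qquad\text{subject to}\quad S\in\mathcal F,
\]
where $d(S)=\sum_{\{u,v\}\subseteq S}d(u,v)$. As in~\cite{borodin,source}, we write
\[
d_u(S)=\sum_{v\in S}d(u,v),\qquad f_u(S)=f(S+u)-f(S).
\]
We delete all loops of $\mathcal M$. We also assume $r\ge3$, since otherwise enumeration finds the optimum. Both terms of $\phi$ are monotone, so it suffices to prove our guarantees when $O$ is a basis.

Let $\ell=\lceil1/\varepsilon\rceil$ and $[\ell]=\{1,\dots,\ell\}$. A \emph{colored basis} is a basis $S$ in which each element has a color from $[\ell]$. For $J\subseteq[\ell]$, let $S_J$ be the set of elements whose color is in $J$. Let $a_k(S)$ be the average of $f(S_J)$ over the sets $J$ of size $k$. Define
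\[
\beta_k=\Bigl(1+\frac1\ell\Bigr)^{k-\ell-1},\qquad
g(S)=\sum_{k=1}^{\ell}\frac{\beta_k}{k}\,a_k(S),\qquad
\Psi(S)=g(S)+\frac\lambda2\,d(S).
\]
A \emph{move} removes one element of $S$ and inserts one element, with any color, so that the result is a basis. The two elements may be the same.

\begin{algorithm}
\caption{Local search with a pinned element}
\label{alg:ls}
\begin{algorithmic}[1]
\STATE \textit{Input:} $\mathcal M$, $f$, $d$, $\lambda$ and $\varepsilon\in(0,1)$
\STATE \textit{Output:} a basis of $\mathcal M$
\FOR{each $z\in U$}
  \STATE let $S$ be any colored basis containing $z$
  \FOR{$r^2\ell^2$ steps}
    \STATE among the moves whose result contains $z$, apply one that maximizes $\Psi$
  \ENDFOR
\ENDFOR
\RETURN the basis with the largest value of $\phi$ among all those visited
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:poly}
Algorithm~\ref{alg:ls} uses $2^{O(1/\varepsilon)}n^{O(1)}$ arithmetic operations and oracle calls. Its output $S^*$ satisfies
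\[
\phi(S^*)\ge\Bigl(1-\frac1e-\varepsilon\Bigr)f(O)+\frac{\lambda}{2\alpha}\,d(O)
\qquad\text{for every }O\in\mathcal F.
\]
With $\varepsilon=1/8$ it is a deterministic polynomial-time $2\alpha$-approximation.
\end{theorem}

We start with two known lemmas. The second is essentially from~\cite{bf}, and we prove it in the form that we need.

\begin{lemma}[Brualdi~\cite{brualdi}]
\label{lem:brualdi}
Any two bases can be listed as $S=\{s_1,\dots,s_r\}$ and $O=\{o_1,\dots,o_r\}$ so that every $S-s_i+o_i$ is a basis, and $s_i=o_i$ whenever $s_i\in O$.
\end{lemma}

Fix such a listing for a colored basis $S$ and a basis $O$. Let $S^{ij}$ be the result of removing $s_i$ and inserting $o_i$ with color $j$.

\begin{lemma}
\label{lem:sub}
$\frac1\ell\sum_{i=1}^r\sum_{j=1}^\ell\bigl(g(S^{ij})-g(S)\bigr)\ge(1-\beta_1)f(O)-f(S)$.
\end{lemma}
\begin{proof}
Fix $J$ of size $k\ge1$ and put $T=S_J$. The set $S^{ij}_J$ is $T-s_i+o_i$ if $j\in J$, and $T-s_i$ otherwise. Submodularity and monotonicity give $f_{o_i}(T-s_i)\ge f_{o_i}(T)$, so
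\[
f(S^{ij}_J)-f(T)\ge\mathbf 1[j\in J]\,f_{o_i}(T)-\bigl(f(T)-f(T-s_i)\bigr).
\]
They also give $\sum_if_{o_i}(T)\ge f(O)-f(T)$. Applying submodularity to each color class of $T$ gives
\[
\sum_i\bigl(f(T)-f(T-s_i)\bigr)\le\sum_{c\in J}\bigl(f(S_J)-f(S_{J-c})\bigr).
\]
Now sum over $i$, and average over $j$ and $J$. With $a_k=a_k(S)$, we get
\[
\frac1\ell\sum_{i,j}\bigl(a_k(S^{ij})-a_k\bigr)\ge\frac k\ell\bigl(f(O)-a_k\bigr)-k(a_k-a_{k-1}).
\]
After multiplication by $\beta_k/k$, the right side is
\[
(\beta_{k+1}-\beta_k)f(O)+\beta_ka_{k-1}-\beta_{k+1}a_k.
\]
The sum over $k$ telescopes. The lemma follows because $\beta_{\ell+1}=1$, $a_\ell=f(S)$ and $a_0\ge0$.\qed
\end{proof}

The analysis in~\cite{source} treats $S\cap O$ separately from the other elements, and loses a second factor $\alpha$ when $|S\setminus O|=2$. Treating all $r$ indices alike avoids this loss.

\begin{lemma}
\label{lem:dist}
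We have
\[
\sum_{i=1}^r\bigl(d(S-s_i+o_i)-d(S)\bigr)\ge\frac1\alpha\,d(O)-2d(S).
\]
If $S$ contains an element $z\in O$ that maximizes $d_z(O)$ over $O$, then $d(O)/r$ can be added to the right side.
\end{lemma}
\begin{proof}
The $i$th term on the left is $\sum_{j\ne i}d(o_i,s_j)-d_{s_i}(S)$. Hence the left side equals
\[
\sum_{j=1}^rd_{s_j}(O-o_j)-2d(S).
\]
Add the inequalities $d(u,v)\le\alpha(d(u,s_j)+d(s_j,v))$ over all pairs $\{u,v\}\subseteq O-o_j$. Each element of $O-o_j$ lies in $r-2$ pairs, so
\begin{equation}
\label{eq:star}
d_{s_j}(O-o_j)\ge\frac{d(O-o_j)}{\alpha(r-2)}.
\end{equation}
Since $\sum_jd(O-o_j)=(r-2)d(O)$, the first claim follows.

For the second claim, take the index $j$ with $z=s_j=o_j$. The left side of~\eqref{eq:star} is then $d_z(O)\ge2d(O)/r$. Also $d(O-z)=d(O)-d_z(O)\le(r-2)d(O)/r$, so the right side is at most $d(O)/r$. Thus this instance of~\eqref{eq:star} has slack at least $d(O)/r$.\qed
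\end{proof}

For $\ell=1$ we have $\Psi=\phi/2$ and $\beta_1=1/2$. Lemmas~\ref{lem:sub} and~\ref{lem:dist} then show that every single-swap local optimum of $\phi$ has value at least $f(O)/2+\lambda d(O)/(2\alpha)$. So the local search of~\cite{borodin,source} itself has ratio $2\alpha$. The extra term $d(O)/r$ lets us stop after polynomially many steps without weakening this ratio.

\begin{proof}[of Theorem~\ref{thm:poly}]
There are $nr^2\ell^2$ steps. Each examines at most $rn\ell$ moves, and evaluating $\Psi$ takes at most $2^\ell$ calls to $f$. This gives the running time.

Fix a basis $O$, and consider the run in which $z\in O$ maximizes $d_z(O)$. Put
\[
L=(1-\beta_1)f(O)+\Bigl(1+\frac1r\Bigr)\frac{\lambda}{2\alpha}\,d(O).
\]
At every step, all the $S^{ij}$ contain $z$. By Lemmas~\ref{lem:sub} and~\ref{lem:dist} and $\alpha\ge1$, the average of $\Psi(S^{ij})-\Psi(S)$ is at least $(L-\phi(S))/r$. Each step therefore changes $\Psi$ by at least $(L-\phi(S^*))/r$. On the other hand, $0\le\Psi(S)\le\ell\phi(S)\le\ell\phi(S^*)$ throughout. Hence $r\ell^2(L-\phi(S^*))\le\ell\phi(S^*)$, that is,
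\[
\phi(S^*)\ge\frac{L}{1+1/(r\ell)}\ge\Bigl(1-\beta_1-\frac1{r\ell}\Bigr)f(O)+\frac{\lambda}{2\alpha}\,d(O).
\]
From $(1+1/\ell)^{\ell+1}\ge e$ we get $\beta_1\le1/e+1/(e\ell)$. As $1/e+1/r<1$, the coefficient of $f(O)$ is at least $1-1/e-\varepsilon$. For $\varepsilon=1/8$ this exceeds $1/2$.\qed
\end{proof}

\section*{Problem 2. Diversification for Matroids in Quasi-polynomial Time}
The input and the objective are as in Problem~1. We now allow more time, and ask for a ratio that does not depend on $\alpha$.

Let $\mathcal B$ be the convex hull of the indicator vectors $\mathbf 1_S$ of the bases. For $x\in[0,1]^U$, let $F(x)$ be the expected value of $f$ on a set that contains each $u$ independently with probability $x_u$. Put $f_{\max}=\max_uf(\{u\})$ and
\[
d_u(x)=\sum_{v\in U}d(u,v)x_v,\qquad d(x)=\frac12\sum_{u\in U}x_ud_u(x).
\]
Every $x\in\mathcal B$ has coordinate sum $r$. Averaging the relaxed triangle inequality over the middle point $w$, with weights $x_w/r$, gives
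\begin{equation}
\label{eq:avg}
d(u,v)\le\frac\alpha r\bigl(d_u(x)+d_v(x)\bigr)\qquad(u,v\in U,\ x\in\mathcal B).
\end{equation}

Let $\delta=1/\lceil7/\varepsilon\rceil$ and $k=\lceil6\alpha\delta^{-2}\ln(4n)\rceil$. A \emph{guess} consists of a function $h$ on $U$ and a number $\nu$, of the form
\[
h(u)=\frac Mk\sum_{i=1}^k\frac{d(u,v_i)}{q_i},\qquad \nu=\frac{j\delta}{r}\,d(v,v').
\]
Here $v_1,\dots,v_k,v,v'\in U$, the numbers $M,q_1,\dots,q_k$ lie in $[2r]$, and $j\in\{0,\dots,r^2/\delta\}$. The intention is that $h(u)$ estimates $d_u(O)$ and $\nu$ estimates $2d(O)/r$. Let $P(h,\nu)$ be the polytope of all $x\in\mathcal B$ with
\begin{align}
\label{eq:P1}
(1+\delta)d_u(x)+\delta\nu&\ge h(u)\qquad\text{for all }u\in U,\\
\label{eq:P2}
\sum_{u\in U}h(u)x_u&\ge(1-3\delta)r\nu.
\end{align}
Separation over $\mathcal B$ takes polynomial time. Hence so do testing $P(h,\nu)$ for emptiness and optimizing a linear function over it~\cite{gls}.

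\begin{algorithm}
\caption{Guess, solve and round}
\label{alg:qp}
\begin{algorithmic}[1]
\STATE \textit{Input:} $\mathcal M$, $f$, $d$, $\lambda$, $\alpha$ and $\varepsilon\in(0,1)$
\STATE \textit{Output:} a basis of $\mathcal M$
\IF{$r\le2\alpha/\delta$}
  \RETURN an optimal basis, found by enumeration
\ENDIF
\STATE record a basis that contains an element $u$ with $f(\{u\})=f_{\max}$
\FOR{each guess $(h,\nu)$ with $P(h,\nu)\ne\emptyset$}
  \STATE find $x\in P(h,\nu)$ by continuous greedy (Lemma~\ref{lem:cg})
  \STATE round $x$ to a basis by swap rounding (Lemma~\ref{lem:swap}) and record it
\ENDFOR
\RETURN the recorded basis with the largest value of $\phi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:quasi}
Algorithm~\ref{alg:qp} runs in time $n^{O(\alpha\varepsilon^{-2}\log n)}$, up to a factor polynomial in the input length. Its output $S^*$ satisfies
\[
\E\,\phi(S^*)\ge\Bigl(1-\frac1e-\varepsilon\Bigr)f(O)+(1-\varepsilon)\lambda d(O)
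\qquad\text{for every }O\in\mathcal F.
\]
\end{theorem}

The two subroutines are standard. Continuous greedy is due to C\u{a}linescu et al.~\cite{ccpv}. We quote the version in~\cite[Theorem~1, Lemmas~A.3 and~A.8]{feldman} with no linear term, which does not require a down-closed polytope.

\begin{lemma}[\cite{ccpv,feldman}]
\label{lem:cg}
Let $P\subseteq[0,1]^U$ be a non-empty polytope over which linear functions can be optimized in polynomial time. A randomized algorithm, polynomial in the input length and $1/\delta$, always returns a point $x\in P$. With probability at least $1-2/n$, it satisfies $F(x)\ge(1-1/e)f(O)-\delta f_{\max}$ for every $O$ with $\mathbf 1_O\in P$.
\end{lemma}

\begin{lemma}[Chekuri, Vondr\'ak and Zenklusen~\cite{cvz}]
\label{lem:swap}
Given $x\in\mathcal B$, one can sample in polynomial time a basis $S$ such that $\Pr[u\in S]=x_u$ for all $u$, $\Pr[u,v\in S]\le x_ux_v$ for all $u\ne v$, and $\E f(S)\ge F(x)$.
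\end{lemma}

We need three facts about semi-metrics. The first says that some guess is accurate, no matter how widely the distances vary.

\begin{lemma}
\label{lem:sample}
Let $O$ be a basis and $\mu=2d(O)/r$. There is a guess with $\mu\le\nu\le(1+\delta)\mu$ and
\[
|h(u)-d_u(O)|\le\delta\bigl(d_u(O)+\mu\bigr)\qquad\text{for all }u\in U.
\]
\end{lemma}
\begin{proof}
Let $D$ be the largest distance inside $O$. Then $D/r\le\mu\le rD$. So one of the numbers $j\delta D/r$, with $0\le j\le r^2/\delta$, lies in $[\mu,(1+\delta)\mu]$. This is our $\nu$.

For $o\in O$, let $q_o$ be the least positive integer with $d_o(O)\le q_o\mu$, and let $M=\sum_{o\in O}q_o$. If $\mu=0$, then every $q_o$ is $1$. Otherwise $q_o\le1+d_o(O)/\mu$ and $\sum_od_o(O)=r\mu$. In both cases $M\le2r$.

Draw $v_1,\dots,v_k$ from $O$ independently, choosing $o$ with probability $q_o/M$. Define $h$ using these points and their weights $q_{v_i}$. Fix $u\in U$ and put $A=d_u(O)+\mu$. Then $h(u)$ is the average of the independent variables $Y_i=Md(u,v_i)/q_{v_i}$, each of mean $d_u(O)\le A$. By~\eqref{eq:avg} with $x=\mathbf 1_O$,
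\[
0\le Y_i\le\frac{2r}{q_{v_i}}\cdot\frac\alpha r\bigl(d_u(O)+d_{v_i}(O)\bigr)\le2\alpha A.
\]
If $A=0$, then $h(u)=d_u(O)=0$. Otherwise $\operatorname{Var}Y_i\le2\alpha A\,\E Y_i\le2\alpha A^2$, and Bernstein's inequality gives
\[
\Pr\bigl[|h(u)-d_u(O)|>\delta A\bigr]
\le2\exp\Bigl(-\frac{k\delta^2}{4\alpha+4\alpha\delta/3}\Bigr)
\le2\exp\Bigl(-\frac{k\delta^2}{6\alpha}\Bigr)\le\frac1{2n}.
\]
By a union bound, some sample works for all $u$.\qed
\end{proof}

The second fact is that \emph{every} point of the resulting polytope is diverse. This leaves continuous greedy free to work on $f$ alone.

\begin{lemma}
\label{lem:polytope}
For the guess of Lemma~\ref{lem:sample}, we have $\mathbf 1_O\in P(h,\nu)$, and $d(x)\ge(1-5\delta)d(O)$ for every $x\in P(h,\nu)$.
\end{lemma}
\begin{proof}
The vector $\mathbf 1_O$ satisfies~\eqref{eq:P1} because $\mu\le\nu$. It satisfies~\eqref{eq:P2} because
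\[
\sum_{u\in O}h(u)\ge(1-\delta)r\mu-\delta r\mu\ge\frac{1-2\delta}{1+\delta}\,r\nu\ge(1-3\delta)r\nu.
\]
Now let $x\in P(h,\nu)$. Multiply~\eqref{eq:P1} by $x_u$, sum over $u$, and apply~\eqref{eq:P2}:
\[
2(1+\delta)d(x)+\delta r\nu\ge(1-3\delta)r\nu.
\]
Since $r\nu\ge2d(O)$, we get $d(x)\ge\frac{1-4\delta}{1+\delta}d(O)\ge(1-5\delta)d(O)$.\qed
\end{proof}

The third fact concerns rounding. A loss factor of $O(1+\alpha/r)$ is proved in~\cite{oss}, also by a form of swap rounding. We need a factor that tends to $1$.

\begin{lemma}
\label{lem:round}
The basis $S$ of Lemma~\ref{lem:swap} satisfies $\E\,d(S)\ge(1-2\alpha/r)\,d(x)$.
\end{lemma}
\begin{proof}
For $u\ne v$, put $c_{uv}=x_ux_v-\Pr[u,v\in S]\ge0$. Since $S$ always has $r$ elements,
\[
\sum_{v\ne u}c_{uv}=x_u(r-x_u)-(r-1)x_u\le x_u.
\]
Together with~\eqref{eq:avg}, this yields
\[
d(x)-\E\,d(S)=\sum_{\{u,v\}}c_{uv}\,d(u,v)
\le\frac\alpha r\sum_ud_u(x)\sum_{v\ne u}c_{uv}\le\frac{2\alpha}r\,d(x),
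\]
as claimed.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:quasi}]
If $r\le2\alpha/\delta$, the algorithm is exact and takes time $n^{O(\alpha/\varepsilon)}$. Assume $r>2\alpha/\delta$. Then both $2\alpha/r$ and $2/n$ are less than $\delta$. There are $n^{O(k)}$ guesses, and each takes polynomial time.

Fix a basis $O$, and let $S$ be the basis recorded for the guess of Lemma~\ref{lem:sample}. Lemmas~\ref{lem:polytope} and~\ref{lem:round} give
\[
\E\,d(S)\ge(1-\delta)(1-5\delta)d(O)\ge(1-6\delta)d(O).
\]
Since $\mathbf 1_O\in P(h,\nu)$ and $F\ge0$, Lemmas~\ref{lem:cg} and~\ref{lem:swap} give
\[
\E f(S)\ge(1-1/e-\delta)f(O)-\delta f_{\max}.
\]
The output satisfies both $\phi(S^*)\ge\phi(S)$ and $\phi(S^*)\ge f_{\max}$. Therefore
\[
(1+\delta)\,\E\,\phi(S^*)\ge(1-1/e-\delta)f(O)+(1-6\delta)\lambda d(O).
\]
Dividing by $1+\delta$ lowers each coefficient by at most $\delta$, and $7\delta\le\varepsilon$.\qed
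\end{proof}

\section*{Problem 3. Near-Optimal Dispersion for Partition Matroids}
For the lower bound we take $f=0$. The set $U$ is divided into parts, and a basis contains one element of each part. Given an $\alpha$-semi-metric $d$ and $\varepsilon>0$, the task is to
\[
\text{find a basis $S$ with}\quad d(S)\ge(1-\varepsilon)\,\mathrm{OPT},
\]
where $\mathrm{OPT}$ is the largest value of a basis. Randomized algorithms must succeed with probability $2/3$. By Markov's inequality, Algorithm~\ref{alg:qp} with accuracy $\varepsilon/3$ does so in time $\exp(O(\alpha\varepsilon^{-2}\log^2n))$.

We do not assume the Exponential Time Hypothesis. See~\cite{sh} for its status, and for the use of weaker hypotheses of the following kind together with nearly linear PCPs.
\begin{quote}
\textbf{(H)} There is no $\xi>0$ such that a bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{O(N^{1-\xi})}$.
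\end{quote}

\begin{theorem}
\label{thm:lower}
Let $0\le a\le1$, $0\le b\le2$ and $1\le c\le2$, with $(a,b,c)\ne(1,2,2)$. Under~\textup{(H)}, no randomized algorithm solves Problem~3 for all $\alpha$ and $\varepsilon$ in time $\exp(O(\alpha^a\varepsilon^{-b}\log^cn))$ times a polynomial in the input length.
\end{theorem}

We use Dinur's nearly linear PCP, followed by the standard reduction to bounded occurrence.

\begin{lemma}[\cite{dinur,py}]
\label{lem:pcp}
There are constants $\eta\in(0,1)$ and $\Delta\ge3$, and a polynomial-time map with the following properties. It takes a 3CNF formula with $N$ clauses to a 3CNF formula with $m\le N(\log N)^{O(1)}$ literal occurrences, in which each variable occurs at most $\Delta$ times. Satisfiable inputs give satisfiable outputs. For an unsatisfiable input, every assignment falsifies at least $\eta m$ clauses of the output.
\end{lemma}

Fix such an output, with $m$ large and no variable repeated within a clause. Let $\tau=1/(4\Delta)$, $\rho=\eta/10$ and $\gamma=\rho/(4\Delta)$. Choose $C\ge1$ so that a standard Gaussian $\zeta$ satisfies
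\[
\E\bigl[(|\zeta|-C)_+^2\exp|\zeta|\bigr]\le\gamma^2.
\]
Put $C_1=41/\rho^2+36\Delta/\rho$ and $\kappa=4C_1C\sqrt\Delta$. All of these are absolute constants. The reduction works for any $1\le\alpha\le m^\tau$ and $m^{-\tau}\le\varepsilon\le\gamma/\kappa$. Set
\[
p=\lceil\alpha\rceil,\quad s=\bigl\lfloor\kappa\varepsilon\sqrt{m/p}\bigr\rfloor,\quad
K=\Bigl\lceil\frac{5m}{\rho ps}\Bigr\rceil,\quad T=pK,\quad R=C\sqrt{\Delta s}.
\]
For large $m$ we have
\begin{equation}
\label{eq:par}
m^{1/3}\le s\le\gamma\sqrt{m/p},\qquad \frac{5m}{\rho s}\le T\le\frac{6m}{\rho s}.
\end{equation}

Consider the bipartite incidence graph of the clauses and the variables that occur in them. It has $m$ edges, at most $2m$ vertices, and degrees at most $\Delta$. A \emph{label} of a variable is a truth value in $\{\pm1\}$. A label of a clause is one of the at most seven assignments to its variables that satisfy it. Given a labeling $\sigma$, an edge $e$ and an endpoint $w$ of $e$, let $\sigma_w(e)$ be the value that the label of $w$ gives to the variable of $e$. An edge is \emph{consistent} if its two endpoints give the same value.

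Split the edges into classes $E_1,\dots,E_p$ whose sizes differ by at most one. The \emph{type} of a vertex is its side of the graph together with the set of classes that it meets. There are at most $2(p+1)^\Delta=O(m^{1/4})$ types. Cut the vertices of each type into \emph{blocks} of size $s$, with at most one smaller block per type. This gives at most $3m/s$ blocks. The matroid has two kinds of parts.
\begin{itemize}
\item Each block gives a part, whose elements are the labelings of that block.
\item Each class $E_i$ gives $K$ parts, called \emph{testers}. A tester has $\lfloor\exp s\rfloor$ elements. Each element $y$ carries its own independent standard Gaussian vector $g_y\in\mathbb R^{E_i}$.
\end{itemize}
A tester of class $E_i$ is \emph{linked} to a block $J$ if the vertices of $J$ meet $E_i$. A block meets at most $\Delta$ classes, so there are at most $\Pi=3\Delta Km/s$ linked pairs. For a linked pair, an element $y$ of the tester and a labeling $\sigma$ of $J$, put
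\[
z(y,\sigma)=\sum_{w\in J}\ \sum_{e\in E_i,\,e\ni w}g_y(e)\,\sigma_w(e).
\]
Let $\bar z(y,\sigma)$ be the point of $[-R,R]$ nearest to $z(y,\sigma)$, and define
\[
d(y,\sigma)=\alpha\Bigl(\frac32+\frac{\bar z(y,\sigma)}{2R}\Bigr).
\]
All other pairs of distinct elements are at distance $1$. Distances between distinct elements lie in $[1,2\alpha]$, so $d$ is an $\alpha$-semi-metric. The rank is $r\le9m/(\rho s)$, and $\lfloor\exp s\rfloor\le n\le r7^s$. Hence $\log n=\Theta(s)$.

For a basis $S$, let $Z(S)$ and $\bar Z(S)$ be the sums of $z$ and $\bar z$ over all linked pairs, evaluated at the elements of $S$. Then
\begin{equation}
\label{eq:value}
d(S)=V+\frac{\alpha}{2R}\bar Z(S),
\end{equation}
where $V$ is a known number that does not depend on $S$. A basis determines a labeling $\sigma$ of the whole graph. A tester of class $E_i$ with chosen element $y$ contributes
\begin{equation}
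\label{eq:tester}
\sum_{e=ww'\in E_i}g_y(e)\bigl(\sigma_w(e)+\sigma_{w'}(e)\bigr)
\end{equation}
to $Z(S)$. So, for fixed $S$, the variable $Z(S)$ is a centered Gaussian whose variance is $4K$ times the number of consistent edges. Put
\[
W=T\sqrt{8ms/p}=\sqrt{8KmsT},\qquad \Lambda=5m+sT.
\]
By~\eqref{eq:par}, $\Lambda\le(1+\rho)sT$. The number of bases is at most $7^{2m}\exp(sT)\le\exp(\Lambda-m)$.

\begin{lemma}
\label{lem:gap}
The following holds with probability $1-o(1)$. If the formula is satisfiable, some basis has $Z(S)\ge(1-\rho)W$. Otherwise, every basis has $Z(S)\le(1-4\rho)W$.
\end{lemma}
\begin{proof}
Suppose the formula is satisfiable, and fix a labeling in which every edge is consistent. Within one tester, the values~\eqref{eq:tester} are independent centered Gaussians of variance $4|E_i|=(4+o(1))m/p$. Each exceeds $(1-\rho)\sqrt{8ms/p}$ with probability
\[
\exp\bigl(-(1+o(1))(1-\rho)^2s\bigr)\ge\exp\bigl(-(1-\rho)s\bigr).
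\]
The probability that none does is at most $\exp(-\frac12\exp(\rho s))=o(1/T)$. Choosing such an element in each of the $T$ testers gives the required basis.

Suppose the formula is unsatisfiable. In any labeling, the labels of the variables falsify at least $\eta m$ clauses, and each such clause has an inconsistent edge. So $Z(S)$ has variance at most $4K(1-\eta)m$. Except with probability $\exp(-\Lambda)$,
\[
Z(S)\le\sqrt{8K(1-\eta)m\Lambda}\le W\sqrt{(1-10\rho)(1+\rho)}\le(1-4\rho)W.
\]
A union bound over the bases finishes the proof.\qed
\end{proof}

\begin{lemma}
\label{lem:clip}
With probability $1-o(1)$, every basis has $|Z(S)-\bar Z(S)|\le\rho W$.
\end{lemma}
\begin{proof}
Fix $S$. Each term $z$ of $Z(S)$ is a centered Gaussian of variance at most $v=\Delta s$. The error $X=z-\bar z$ is symmetric, and $|X|\le\sqrt v\,(|\zeta|-C)_+$, where $\zeta$ is $z$ scaled to variance one. Since $\cosh t\le1+t^2\exp|t|$, the choice of $C$ gives
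\[
\E\exp(\theta X)=\E\cosh(\theta X)\le\exp(\theta^2v\gamma^2)
\qquad\text{for }0\le\theta\le v^{-1/2}.
\]
By~\eqref{eq:par} we have $\Lambda\le2spK\le\gamma^2\Pi$. So we may take $\theta=\sqrt{\Lambda/(\gamma^2\Pi v)}$.

Consider the linked pairs whose blocks lie on one fixed side of the graph. They involve disjoint sets of Gaussian coordinates, so their errors are independent. Let $t=2\gamma\sqrt{\Pi v\Lambda}$. By Markov's inequality and symmetry, the sum of these errors exceeds $t$ in absolute value with probability at most
\[
2\exp(\Pi\theta^2v\gamma^2-\theta t)=2\exp(-\Lambda).
\]
Moreover, $t\le2\gamma\Delta\sqrt{6KmsT}\le\rho W/2$. Now take a union bound over the two sides and over all bases.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Put $V_1=V+\alpha(1-2\rho)W/(2R)$ and $G=\alpha\rho W/(2R)$. Combine~\eqref{eq:value} with Lemmas~\ref{lem:gap} and~\ref{lem:clip}. With probability $1-o(1)$, we have $\mathrm{OPT}\ge V_1$ if the formula is satisfiable, and $\mathrm{OPT}\le V_1-G$ if it is not. From $p/2\le\alpha\le p$ and~\eqref{eq:par},
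\[
G\ge\frac{1}{C\sqrt\Delta}\cdot\frac ms\sqrt{pm},\qquad
\mathrm{OPT}\le\frac{r^2}2+2\alpha\Pi\le C_1\Bigl(\frac ms\Bigr)^2.
\]
Since $s\ge\frac12\kappa\varepsilon\sqrt{m/p}$, the choice of $\kappa$ gives
\[
\varepsilon\,\mathrm{OPT}\le\frac{2C_1}{\kappa}\cdot\frac ms\sqrt{pm}\le\frac G2.
\]
So comparing the value of a solution of Problem~3 with $V_1-3G/4$ decides satisfiability.

It suffices to generate the distances to within $m^{-3}$, keeping them in $[1,2\alpha]$. This changes the value of each basis by $o(1)$, whereas $G\to\infty$. The reduction then takes time $n^{O(1)}\le\exp(O(\sqrt m))$.

Finally, choose $\alpha=1/\varepsilon=\lfloor m^\tau\rfloor$. Then $\alpha\varepsilon^{-2}\log^2n=O(m)$, and each of $\alpha$, $1/\varepsilon$ and $\log n$ is $m^{\Omega(1)}$. Hence $\alpha^a\varepsilon^{-b}\log^cn=O(m^{1-\xi})$ for some $\xi>0$. As $m\le N(\log N)^{O(1)}$, an algorithm with the stated running time would contradict~(H).\qed
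\end{proof}

\section*{Conclusion}
For max-sum diversification in $\alpha$-semi-metric spaces, a general matroid allows the same ratios as a cardinality constraint. They are $2\alpha$ in polynomial time and $e/(e-1)+\varepsilon$ in time $n^{O(\alpha\varepsilon^{-2}\log n)}$. Under the assumptions stated above, neither the ratios nor the powers in this exponent can be improved.

Abbasi Zadeh and Ghadiri~\cite{source} also ask about non-monotone $f$. If $f$ is non-negative and submodular, run Algorithm~\ref{alg:ls} on $d$ alone, and run the $0.401$-approximation of~\cite{bfnon} on $f$ alone. The better of the two outputs, $S$, satisfies $\lambda d(O)\le2\alpha\,\E\,\phi(S)$ and $f(O)\le2.5\,\E\,\phi(S)$, so the ratio is at most $2\alpha+2.5$. We leave open the smallest additive constant that can replace $2.5$.

\end{document}
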